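\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Lc}{\Lambda_{\mathrm{cst}}}
\newcommand{\Lv}{\Lambda_{\mathrm{var}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
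\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily The Relaxation Range of the Forward-Backward
Algorithm\\ in Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The calculus of averaged operators allows the forward-backward
algorithm to be relaxed up to $2-\rho/2$, where $\rho$ is the product
of the step size and the Lipschitz constant of the gradient. It is
shown that, in convex minimization, the true distance from the
relaxation threshold to $2$ is of order $\rho^2$ when the parameters
may vary along the iterations, and of order $\rho^3$ when they are
constant. Both exponents are sharp. For constant parameters and
$10/9\leq\rho<2$, the threshold is found exactly. An application to
relaxed alternating projections is given.
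\end{abstract}

\section{Introduction}

The forward-backward algorithm is one of the standard methods for
minimizing the sum of two convex functions, one of which is smooth;
see, e.g., \cite{Livre,Cond23}. We study it in the following form.

\begin{definition}
\label{d:1}
Let $\HH$ be a real Hilbert space, let $\beta>0$, let
$f\colon\HH\to\left]-\infty,+\infty\right]$ be proper, lower
semicontinuous, and convex, let $g\colon\HH\to\RR$ be a convex
differentiable function such that $\nabla g$ is $1/\beta$-Lipschitz,
and suppose that the set $S$ of minimizers of $f+g$ is nonempty. The
orbit of $x_0\in\HH$ with step sizes $(\gamma_n)_{n\in\NN}$ and
relaxation parameters $(\lambda_n)_{n\in\NN}$ is given by
\begin{equation}
\label{e:fb}
(\forall n\in\NN)\quad
z_n=\prox_{\gamma_nf}\big(x_n-\gamma_n\nabla g(x_n)\big)
\quad\text{and}\quad x_{n+1}=x_n+\lambda_n(z_n-x_n).
\end{equation}
\end{definition}

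Combettes and Yamada \cite[Proposition~4.7]{Comb15} proved that
$\sum_{n\in\NN}\|x_n-z_n\|^2<+\infty$ and that $(x_n)_{n\in\NN}$
converges weakly to a point in $S$ if, for some
$\varepsilon\in\left]0,\min\{1/2,\beta\}\right[$,
\begin{equation}
\label{e:cy}
(\forall n\in\NN)\quad
\varepsilon\leq\gamma_n\leq\frac{2\beta}{1+\varepsilon}
\quad\text{and}\quad
\varepsilon\leq\lambda_n\leq(1-\varepsilon)
\Big(2+\varepsilon-\frac{\gamma_n}{2\beta}\Big).
\end{equation}
The limiting bound $2-\gamma_n/(2\beta)$, which appears in
\cite[Lemma~4.4]{Cond13} for a constant step size, comes from the
composition rule of \cite{Ogur02} for averaged operators. That rule is
tight \cite{Huan20}, but it does not see that the operators in
\eqref{e:fb} derive from convex functions. When $g$ is quadratic and
$\gamma_n\equiv\gamma\leq\beta$, every constant relaxation in
$\left]0,2\right[$ is known to be admissible \cite{Cond23}. Step sizes
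beyond $2\beta$ are possible at the price of under-relaxation
\cite{Gise21,Salz17}, and properties specific to subdifferentials are
used in \cite{Bric26} for a variant of the Douglas--Rachford
algorithm. For a general $g$, however, the largest published
over-relaxation range we know of is still that of \eqref{e:cy}.

This raises two questions. How much of the gap $\gamma_n/(2\beta)$ is
really needed in minimization problems? And does the freedom to change
the step size, which costs nothing in \eqref{e:cy}, have a price? To
state them precisely, we introduce two thresholds.

\begin{definition}
\label{d:2}
Let $\rho\in\left]0,2\right[$ and set $\gamma=\rho\beta$. Then
$\Lv(\rho)$ is the supremum of the numbers $\overline\lambda$ such
that, for all $\HH$, $f$, $g$, and $x_0$ as in Definition~\ref{d:1},
the orbit converges weakly to a point in $S$ whenever
$0<\inf\gamma_n\leq\sup\gamma_n\leq\gamma$ and
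$0<\inf\lambda_n\leq\sup\lambda_n\leq\overline\lambda$. The number
$\Lc(\rho)$ is defined in the same way with $\gamma_n\equiv\gamma$ and
$\lambda_n\equiv\lambda\in\left]0,\overline\lambda\right]$. By scaling,
neither depends on $\beta$.
\end{definition}

By \eqref{e:cy}, $\Lc(\rho)\geq\Lv(\rho)\geq 2-\rho/2$. We prove that
\begin{equation}
\label{e:main}
(\forall\rho\in\left]0,1\right])\quad
\frac{\rho^2}{800}\leq 2-\Lv(\rho)\leq\frac{\rho^2}{2}
\quad\text{and}\quad
\frac{\rho^3}{800}\leq 2-\Lc(\rho)\leq\frac{\rho^3}{5},
\end{equation}
and that $\Lc(\rho)=2/\rho$ if $\rho\geq 10/9$. Thus the gap is much
smaller than averagedness predicts, it never vanishes, and its order
depends on whether the parameters vary. Convergence is established in
Sections~\ref{sec:2} and~\ref{sec:3}, and the matching counterexamples
are constructed in Section~\ref{sec:4}. Section~\ref{sec:5} concerns
alternating projections.

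The setting of Definition~\ref{d:1} is in force throughout. The scalar
product and the norm of $\HH$ are $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$. The indicator function of a nonempty closed convex set
$C$, the distance to it, and the projector onto it are $\iota_C$,
$d_C$, and $P_C$. The point $z_n$ in \eqref{e:fb} is characterized by
\begin{equation}
\label{e:sub}
\gamma_n^{-1}(x_n-z_n)-\nabla g(x_n)\in\partial f(z_n).
\end{equation}
We shall also use the following inequalities, valid for all $x$ and
$y$ in $\HH$ (see \cite[Theorem~18.15]{Livre}):
\begin{align}
\scal{\nabla g(x)}{x-y}&\geq g(x)-g(y)
+\frac{\beta}{2}\|\nabla g(x)-\nabla g(y)\|^2,\label{e:int}\\
\scal{\nabla g(x)-\nabla g(y)}{x-y}&\geq
\beta\|\nabla g(x)-\nabla g(y)\|^2.\label{e:coco}
\end{align}

\section{Iteration-dependent parameters}
\label{sec:2}

Beyond the bound $2-\gamma_n/(2\beta)$, the averagedness argument no
longer gives Fej\'er monotonicity. The first lemma shows that square
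summability of the residuals is an adequate substitute.

\begin{lemma}
\label{l:1}
Let $\varepsilon>0$. Suppose that $(\gamma_n)_{n\in\NN}$ lies in
$[\varepsilon,2\beta]$, that $(\lambda_n)_{n\in\NN}$ lies in
$[\varepsilon,2]$, and that $\sum_{n\in\NN}\|x_n-z_n\|^2<+\infty$.
Then the following hold:
\begin{enumerate}
\item $(\forall x\in S)$
$\sum_{n\in\NN}\|\nabla g(x_n)-\nabla g(x)\|^2<+\infty$.
\item $(x_n)_{n\in\NN}$ converges weakly to a point in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\in S$ and set $v_n=x_n-z_n$ and
$d_n=\nabla g(x_n)-\nabla g(x)$. Since $-\nabla g(x)\in\partial f(x)$,
\eqref{e:sub} and the monotonicity of $\partial f$ give
$\scal{v_n-\gamma_nd_n}{z_n-x}\geq 0$. Hence, by \eqref{e:coco},
\[
\scal{v_n}{x_n-x}\geq\|v_n\|^2+\gamma_n\beta\|d_n\|^2
-\gamma_n\|d_n\|\,\|v_n\|\geq\frac{\gamma_n\beta}{2}\|d_n\|^2,
\]
and therefore
$\|x_{n+1}-x\|^2\leq\|x_n-x\|^2-\varepsilon^2\beta\|d_n\|^2
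+4\|v_n\|^2$. This yields (i) and the convergence of
$(\|x_n-x\|)_{n\in\NN}$. Moreover, $v_n\to 0$ and
$\partial(f+g)(z_n)\ni v_n/\gamma_n+\nabla g(z_n)-\nabla g(x_n)\to 0$,
so every weak sequential cluster point of $(x_n)_{n\in\NN}$ is in $S$.
Opial's lemma \cite[Lemma~2.47]{Livre} gives (ii).
\end{proof}

The next result multiplies the gap $\gamma_n/(2\beta)$ by the factor
$\rho$.

\begin{theorem}
\label{t:var}
Let $\rho\in\left]0,1\right]$, let $\varepsilon>0$, and suppose that
\begin{equation}
\label{e:var}
(\forall n\in\NN)\quad\varepsilon\leq\gamma_n\leq\rho\beta
\quad\text{and}\quad
\varepsilon\leq\lambda_n\leq 2-\rho\,\frac{\gamma_n}{2\beta}.
\end{equation}
Then $\sum_{n\in\NN}\|x_n-z_n\|^2<+\infty$ and $(x_n)_{n\in\NN}$
converges weakly to a point in $S$.
\end{theorem}
\begin{proof}
Upon replacing $(f,g,\gamma_n)$ by $(\beta f,\beta g,\gamma_n/\beta)$,
we assume that $\beta=1$. Set $\sigma=\rho(1-\rho^2/2)$ and
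$h_n=\lambda_n\gamma_n$. Since $\xi\mapsto\xi(1-\rho\xi/2)$ increases
on $[0,\rho]$, \eqref{e:var} implies that
\begin{equation}
\label{e:h}
h_n\leq\sigma+\gamma_n\leq\sigma+\rho\leq 2\rho.
\end{equation}
Take $p_0\in\dom f$ and define, for every $n\in\NN$,
\[
d_n=\frac{z_n-p_n}{\sigma+\gamma_n},\quad p_{n+1}=p_n+h_nd_n,\quad
e_n=x_n-z_n+\gamma_nd_n,
\]
and $E_n=(f+g)(p_n)+\|x_n-p_n\|^2/(2\sigma)$. Then
$x_n-p_n=e_n+\sigma d_n$ and $x_{n+1}-p_{n+1}=x_n-p_n-\lambda_ne_n$.
Hence
\begin{align}
\frac{\|x_{n+1}-p_{n+1}\|^2-\|x_n-p_n\|^2}{2\sigma}
&=-\lambda_n\scal{e_n}{d_n}
-\frac{\lambda_n(2-\lambda_n)}{2\sigma}\|e_n\|^2\nonumber\\
&\leq-\lambda_n\scal{e_n}{d_n}-\frac{h_n}{4-2\rho^2}\|e_n\|^2.
\label{e:E1}
\end{align}
By \eqref{e:h}, $p_{n+1}$ lies on the segment $[p_n,z_n]$. The
convexity of $f$ and \eqref{e:sub} therefore give
\begin{align}
f(p_{n+1})-f(p_n)
&\leq\frac{h_n}{\sigma+\gamma_n}\big(f(z_n)-f(p_n)\big)\nonumber\\
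&\leq\lambda_n\scal{e_n}{d_n}-h_n\|d_n\|^2
-h_n\scal{\nabla g(x_n)}{d_n}.
\label{e:E2}
\end{align}
Next, for all $x$, $y$, $d$ in $\HH$ and every $s>0$, \eqref{e:coco}
shows that $b=\nabla g(y)-\nabla g(x)$ satisfies
\[
s\scal{b}{d}\leq\scal{b}{y-x+sd}-\|b\|^2\leq\|y-x+sd\|^2/4.
\]
We apply this with $x=x_n$, $d=d_n$, $y=p_n+th_nd_n$, and
$s=2+\sigma-h_n/2$. Then $y-x+sd=2d_n-e_n+(t-1/2)h_nd_n$ and, by
\eqref{e:h}, $4s\geq 8-\rho^3\geq 8-\rho^2$. Integrating over
$t\in[0,1]$, we obtain
\begin{equation}
\label{e:E3}
g(p_{n+1})-g(p_n)-h_n\scal{\nabla g(x_n)}{d_n}\leq
h_n\frac{\|2d_n-e_n\|^2+h_n^2\|d_n\|^2/12}{8-\rho^2}.
\end{equation}
Now set $\nu_n=\|d_n\|^2+\|e_n\|^2/(4-2\rho^2)$. The Cauchy--Schwarz
inequality gives $\|2d_n-e_n\|^2\leq(8-2\rho^2)\nu_n$, and
$h_n^2\|d_n\|^2/12\leq\rho^2\nu_n/3$. Adding \eqref{e:E1},
\eqref{e:E2}, and \eqref{e:E3} thus leads to
\[
E_{n+1}-E_n\leq-h_n\bigg(1-\frac{8-5\rho^2/3}{8-\rho^2}\bigg)\nu_n
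\leq-\frac{\varepsilon^2\rho^2}{12}\nu_n.
\]
Since $E_n\geq\min(f+g)$, we have $\sum_{n\in\NN}\nu_n<+\infty$. As
$x_n-z_n=e_n-\gamma_nd_n$, the conclusion follows from
Lemma~\ref{l:1}.
\end{proof}

\begin{remark}
The infimum of $E_n$ over $p_n$ is the value at $x_n$ of the Moreau
envelope of $f+g$ of index $\sigma$. Moreau envelopes serve as
Lyapunov functions in a different context in \cite{Davi19}. The point
here is that $p_n$ moves toward $z_n$ at exactly the speed which makes
the terms $\scal{e_n}{d_n}$ in \eqref{e:E1} and \eqref{e:E2} cancel.
\end{remark}

\section{Constant parameters}
\label{sec:3}

In this section, $\gamma_n\equiv\rho\beta$ and
$\lambda_n\equiv\lambda$.

\begin{definition}
\label{d:adm}
Let $\rho\in\left]0,2\right[$. A number $\lambda>0$ is
\emph{$\rho$-admissible} if one of the following is satisfied:
\begin{itemize}
\item[(a)] $\lambda\leq 9/5$ and $\lambda\rho<2$.
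\item[(b)] $\rho\leq 1$ and $\lambda\leq 13/7$.
\item[(c)] $\rho\leq 1$ and $\lambda\leq 2-\rho^3/5$.
\end{itemize}
\end{definition}

We shall add up convexity inequalities between all pairs of iterates,
with weights that depend on the lag. This is the multiplier method of
\cite{Will68,Zame68}, which was applied to optimization algorithms in
\cite{Less16}. Denote by $\mathcal M$ the set of functions
\[
\left]0,2\pi\right[\to\CC\colon\theta\mapsto
\sum_{k\in\ZZ}m_k(1-e^{-\ii k\theta}),\quad\text{where}\quad
(\forall k\in\ZZ)\;m_k\geq 0\quad\text{and}\quad
\sum_{k\in\ZZ}|k|m_k<+\infty.
\]
It is a convex cone which is stable under conjugation. When $\lambda$
is close to $2$, the even and odd iterates can be far apart, and we
choose weights that distinguish the parity of the lag. Henceforth,
$c=\cot(\theta/2)$.

\begin{lemma}
\label{l:mult}
Let $K\geq 3$, let $J\in[0,\sqrt{K+1}]$, let $m\in[0,1]$, and set
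\begin{equation}
\label{e:mult}
M_m=\frac{m(1+\ii Jc)+Kc^2}{D},\quad\text{where}\quad
D=1+(K-1)c^2+c^4.
\end{equation}
Then $M_m\in\mathcal M$.
\end{lemma}
\begin{proof}
Set $\omega=\sqrt{K+1}/2\geq 1$,
$q=(\omega-1)/(\omega+1)\in\left[0,1\right[$,
$w=e^{-\ii\theta}=(\ii c+1)/(\ii c-1)$, and $N=1-c^2-2\ii\omega c$.
Then $|N|^2=D$ and $1-qw^2=(1-q)N/(\ii c-1)^2$. Summing geometric
series, we find that $\mathcal M$ contains
\[
O=\frac{1-q}{2}\sum_{j\in\NN}q^j(1-w^{2j+1})=\frac{1-\ii\omega c}{N}
\quad\text{and}\quad
E=\frac{1-q}{2(\omega+1)}\sum_{j\in\NN}q^j(1-w^{2j+2})
=\frac{-\ii c}{N}.
\]
It therefore contains $O+\omega\overline E=(1+2\ii\omega c+Kc^2)/D$
and $E+\overline E=4\omega c^2/D$. Since $J\leq 2\omega$, $M_1$ is a
convex combination of $O+\omega\overline E$ and its conjugate.
Finally, $M_m=mM_1+(1-m)Kc^2/D$.
\end{proof}

The choice of $J$ and $K$ is the object of the next lemma.

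\begin{lemma}
\label{l:poly}
Let $\lambda>1$ be $\rho$-admissible, and set $r=\lambda-1$,
$\delta=2-\lambda$, and $\kappa=2/(\lambda\rho)$. Then there exist
$K\geq 3$ and $J\in\left]0,\sqrt{K+1}\right]$ such that the polynomial
\begin{equation}
\label{e:P}
P(\xi)=\kappa\big(\delta+(\delta K+\lambda J)\xi\big)
(\delta+\lambda K\xi)-\big(\delta+(K+rJ)\xi\big)^2-(r-\delta J)^2\xi
\end{equation}
has three strictly positive coefficients.
\end{lemma}
\begin{proof}
Write $P(\xi)=P_0+P_1\xi+P_2\xi^2$. Since $\kappa>1$, we have
$P_0=(\kappa-1)\delta^2>0$ and
\begin{align}
P_1&=(\kappa-1)\delta(2K+\lambda J)+\delta^2J-(r-\delta J)^2
\geq\delta^2\big(J-(r/\delta-J)^2\big),\label{e:P1}\\
P_2&=\kappa\lambda K(\delta K+\lambda J)-(K+rJ)^2
\geq JK\big(1+r^2-r^2(K/J+J/K)\big).\label{e:P2}
\end{align}
The following four cases cover Definition~\ref{d:adm}.

\emph{Case 1: $r\leq 1/2$.} Take $K=5$ and $J=2r/\delta\leq 2$. Then
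$P_1\geq 2r\delta-r^2>0$ and $P_2\geq JK(1-5r\delta/2)>0$.

\emph{Case 2: $1/2<r\leq 4/5$.} Take $K=5$ and $J=\sqrt6$. Since
$r/\delta\in[1,4]$, we have $(r/\delta-J)^2\leq 22-8\sqrt6<J$. In
addition, $K/J+J/K=31/(5\sqrt6)<41/16\leq 1+1/r^2$. Hence $P_1>0$ and
$P_2>0$.

\emph{Case 3: $4/5<r\leq 6/7$ and $\rho\leq 1$.} Take $J=8/3$ and
$K=J^2-1=55/9$. Here $\kappa-1\geq\delta/\lambda$ and
$r/\delta\in[4,6]$, so that
$P_1\geq\delta^2(K+2J-(10/3)^2)=\delta^2/3$. Furthermore,
$P_2\geq 2K(\delta K+\lambda J)-(K+rJ)^2$. This bound decreases with
$r$, and its value at $r=6/7$ is $40370/567-(529/63)^2>0$.

\emph{Case 4: $r>4/5$ and $\rho^3\leq 5\delta$.} Set
$t=(5\delta)^{1/3}\in\left[\rho,1\right[$, $J=5/(2t)$, and $K=J^2-1$.
We have $\kappa\geq(1+\delta/2)/t$ and $2K+\lambda J\geq 2J^2$.
Therefore
\[
(\kappa-1)\delta(2K+\lambda J)\geq\frac52(1-t)+\frac{t^3}{4}.
\]
The number $\psi=r-\delta J=1-t^2/2-t^3/5$ satisfies
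$0.3\leq\psi\leq 1$ and $\psi-0.3\leq 1.6(1-t)$, whence
$\psi^2\leq 0.09+2.08(1-t)$. Thus $P_1\geq 0.42(1-t)+t^3/4-0.09$,
which is strictly positive both for $t\leq 3/4$ and for $t\geq 3/4$.
Finally, $\kappa\lambda\geq 2/t$, $K/J\geq 2$, and
$K/J+J/K=J+1/(JK)\leq J+1/13$. Hence, by the arithmetic-geometric mean
inequality,
\[
\frac{P_2}{JK}\geq\frac{2(2+\delta)}{t}-J-\frac{1}{13}-2r
\geq\frac{3}{2t}+\frac{4t^3}{5}-\frac{27}{13}
\geq\frac{4}{10^{1/4}}-\frac{27}{13}>0.
\]
This completes the proof.
\end{proof}

Fix $x\in S$. Replacing $f$ by
$\rho\beta(f(x+\cdot)-f(x)+\scal{\nabla g(x)}{\cdot})$ and $g$ by
$\rho\beta(g(x+\cdot)-g(x)-\scal{\nabla g(x)}{\cdot})$, with step size
$1$, merely translates the orbits. For the rest of this section we may
thus assume that
\begin{equation}
\label{e:norm}
\gamma_n\equiv 1,\quad\beta=1/\rho,\quad f\geq f(0)=0,
\quad\text{and}\quad g\geq g(0)=0.
\end{equation}
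Set $T=\prox_f\circ(\Id-\nabla g)$, so that $T0=0$, and denote by
$\|\cdot\|_2$ the norm of $\ell^2(\ZZ;\HH)$. The key estimate bounds
the residuals of a sequence by its failure to be an orbit.

\begin{proposition}
\label{p:est}
Let $\lambda>1$ be $\rho$-admissible. Then there exists $C>0$,
depending only on $\lambda$ and $\rho$, with the following property.
Let $(x_n)_{n\in\ZZ}$ be any bounded sequence in $\HH$, set
\[
(\forall n\in\ZZ)\quad u_n=x_n-Tx_n,\quad b_n=\nabla g(x_n),
\quad\text{and}\quad e_n=x_{n+1}-x_n+\lambda u_n,
\]
and suppose that $u$, $b$, and $e$ lie in $\ell^2(\ZZ;\HH)$. Then
$\|u\|_2\leq C\|e\|_2$.
\end{proposition}
\begin{proof}
Set $z_n=Tx_n$ and $a_n=u_n-b_n\in\partial f(z_n)$. By \eqref{e:norm},
$0\leq f(z_n)\leq\scal{a_n}{z_n}$ and
$0\leq g(x_n)\leq\scal{b_n}{x_n}$. Hence $f(z_n)\to 0$ and
$g(x_n)\to 0$ as $|n|\to+\infty$. Let $k\in\ZZ$. Summing over $n$ the
subgradient inequality for $f$ at $(z_n,z_{n-k})$ and \eqref{e:int} at
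$(x_n,x_{n-k})$ yields
\begin{equation}
\label{e:lag}
\sum_{n\in\ZZ}\scal{a_n}{z_n-z_{n-k}}\geq 0\quad\text{and}\quad
\sum_{n\in\ZZ}\scal{b_n}{x_n-x_{n-k}}\geq
\beta\sum_{n\in\ZZ}\scal{b_n}{b_n-b_{n-k}}\geq 0,
\end{equation}
where we have used
$\sum_n\|b_n-b_{n-k}\|^2=2\sum_n\scal{b_n}{b_n-b_{n-k}}$.

We now pass to the Fourier transforms
$\widehat u(\theta)=\sum_{n\in\ZZ}e^{-\ii n\theta}u_n$, with values in
the complexification of $\HH$, whose scalar product is taken linear in
the second argument. Set
$G=\lambda/(1-e^{\ii\theta})=\lambda(1+\ii c)/2$. Since
$x_{n+1}-x_n=e_n-\lambda u_n$, the sequence $(x_n-x_{n-k})_{n\in\ZZ}$
is square summable, with transform
$(1-e^{-\ii k\theta})G(\widehat u-\widehat e/\lambda)$. Let $r$,
$\delta$, $J$, $K$, and $P$ be as in Lemma~\ref{l:poly}, and set
$m=\delta/\lambda\in\left]0,1\right[$. We sum the first inequalities
in \eqref{e:lag} over $k$ with the weights of $M_1$, and the second
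ones with those of $M_m$. Since
$|(1-e^{-\ii k\theta})G|\leq\lambda|k|$, Parseval's identity gives
\[
\re\int_0^{2\pi}\Big(
\scal{\widehat a}{M_1((G-1)\widehat u-G\widehat e/\lambda)}+
\scal{\widehat b}{M_m(G\widehat u-\beta\widehat b
-G\widehat e/\lambda)}\Big)d\theta\geq 0.
\]
Set $X=M_1(1-G)$ and $W=X+M_mG$. As
$\widehat a=\widehat u-\widehat b$, it follows that
\begin{equation}
\label{e:Q}
\int_0^{2\pi}Q\,d\theta\leq\frac1\lambda\int_0^{2\pi}
|G|\big(|M_1|\,\|\widehat a\|+|M_m|\,\|\widehat b\|\big)
\|\widehat e\|\,d\theta,
\end{equation}
where $Q=(\re X)\|\widehat u\|^2-|W|\,\|\widehat u\|\,\|\widehat b\|
+\beta(\re M_m)\|\widehat b\|^2$. Using \eqref{e:mult} and
$\lambda(1-m)/2=r$, we compute
\begin{align*}
&2D\re X=\delta+(\delta K+\lambda J)c^2,\qquad
\lambda D\re M_m=\delta+\lambda Kc^2,\\
&DW=(1+\ii Jc)(\delta-\ii rc)+Kc^2
=\delta+(K+rJ)c^2-\ii(r-\delta J)c.
\end{align*}
Thus $Q$ is a quadratic form in $(\|\widehat u\|,\|\widehat b\|)$ with
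determinant $P(c^2)/(4D^2)$. By Lemma~\ref{l:poly}, $P(c^2)$ and $D$
are both bounded above and below by strictly positive multiples of
$(1+c^2)^2$. The trace of the form is strictly positive and at most a
constant multiple of $1/(1+c^2)=\sin^2(\theta/2)$. Since the smallest
eigenvalue is at least the determinant divided by the trace, there
exists $\eta>0$ such that
\[
Q\geq\eta\sin^2(\theta/2)\big(\|\widehat u\|^2+\|\widehat b\|^2\big).
\]
On the other hand, $|GM_1|$ and $|GM_m|$ are at most a constant
multiple of $\sin(\theta/2)$. Write
$\Delta u=(u_n-u_{n-1})_{n\in\ZZ}$ and note that
$|1-e^{-\ii\theta}|=2\sin(\theta/2)$. Applying the Cauchy--Schwarz
inequality in \eqref{e:Q}, we obtain $C_0$, depending only on
$\lambda$ and $\rho$, such that
\begin{equation}
\label{e:diff}
\|\Delta u\|_2+\|\Delta b\|_2\leq C_0\|e\|_2.
\end{equation}
It remains to recover $u$ from $\Delta u$. Adding the inequalities
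\eqref{e:lag} for $k=1$ and summing by parts, we get
\begin{align*}
0&\leq\sum_{n\in\ZZ}\scal{u_n}{e_{n-1}-\lambda u_{n-1}}
+\sum_{n\in\ZZ}\scal{a_{n+1}-a_n}{u_n}\\
&\leq\|u\|_2\big(\|e\|_2+\lambda\|\Delta u\|_2+\|\Delta a\|_2\big)
-\lambda\|u\|_2^2.
\end{align*}
Since $\Delta a=\Delta u-\Delta b$, the claim follows from
\eqref{e:diff}.
\end{proof}

Proposition~\ref{p:est} assumes the square summability that we want to
prove. This assumption is removed by a continuation argument modeled
on that of \cite{Megr97}.

\begin{theorem}
\label{t:cst}
Let $\rho\in\left]0,2\right[$, let $\lambda$ be $\rho$-admissible, and
suppose that $\gamma_n\equiv\rho\beta$ and $\lambda_n\equiv\lambda$.
Then $\sum_{n\in\NN}\|x_n-z_n\|^2<+\infty$ and $(x_n)_{n\in\NN}$
converges weakly to a point in $S$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of numbers $\mu\in\left]0,2\right[$ such that
every orbit with $\lambda_n\equiv\mu$ satisfies
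$\sum_{n\in\NN}\|x_n-Tx_n\|^2<+\infty$. By Lemma~\ref{l:1}, it is
enough to show that $\lambda\in\Omega$. The result quoted at
\eqref{e:cy} gives $\left]0,2-\rho/2\right[\subset\Omega$. We may
therefore assume that $\lambda>1$, and $\Omega$ then meets
$I=\left]1,\lambda\right]$.

Let $\mu\in I$. Then $\mu$ is $\rho$-admissible; let $C$ be the
constant that Proposition~\ref{p:est} assigns to it. Take $\mu'$ and
$\mu''$ in $I$ within distance $1/(2C)$ of $\mu$, and suppose that
$\mu'\in\Omega$. Given $x_0\in\HH$ and $N\in\NN$, run \eqref{e:fb}
with $\lambda_n=\mu''$ for $n<N$ and $\lambda_n=\mu'$ for $n\geq N$,
and set $x_n=0$ for $n<0$. Define $u$, $b$, and $e$ as in
Proposition~\ref{p:est}, with $\mu$ in place of $\lambda$. Since
$\mu'\in\Omega$, $u$ is square summable. By Lemma~\ref{l:1}, so is
$b$, and $(x_n)_{n\in\ZZ}$ is bounded. Moreover, $e_{-1}=x_0$ and
$\|e_n\|\leq\|u_n\|/(2C)$ for $n\neq-1$. Hence
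$\|u\|_2\leq C\|x_0\|+\|u\|_2/2$ and, in particular,
\[
\sum_{n=0}^N\|x_n-Tx_n\|^2\leq 4C^2\|x_0\|^2.
\]
The points $x_0,\ldots,x_N$ are the first terms of the orbit with
parameter $\mu''$, and $N$ is arbitrary. Thus $\mu''\in\Omega$. This
shows that $\Omega\cap I$ is both open and closed in $I$, and we
conclude that $I\subset\Omega$.
\end{proof}

\section{Nonconvergent orbits}
\label{sec:4}

We begin with the exponent $2$. The function $f$ below is obtained by
the standard device of interpolation by a maximum of affine functions;
see, e.g., \cite{Tayl17}.

\begin{proposition}
\label{p:var}
Let $\rho\in\left]0,1\right]$, let $\lambda\in[2-\rho^2/800,2]$, and
suppose that $\lambda_n\equiv\lambda$ and that the step sizes run
periodically through $\rho\beta(1/3,1/2,1,1/2)$. Then there is an
instance of Definition~\ref{d:1} in $\RR^2$, with $g$ quadratic, which
has an orbit of period $4$.
\end{proposition}
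\begin{proof}
By scaling, assume that $\beta=1/\rho$. Set
$g(\xi_1,\xi_2)=\rho(\xi_1+\xi_2)^2/4$ and
\[
r=\lambda-1,\quad s=\frac{2-\lambda}{\lambda}\leq\frac{\rho^2}{1536},
\quad\eta=\frac{\rho}{16},\quad\alpha=(r+s)\eta,\quad e=(1,0),\quad
w=\Big(\frac{\lambda\rho}{8},1-\frac{\lambda\rho}{8}\Big).
\]
Define $4$-periodic sequences by
\begin{align*}
&x_0=w+r\eta e,\quad x_1=-w+\eta e,\quad x_2=w-r\eta e,\quad
x_3=-w-\eta e,\\
&z_0=-sw+\alpha e,\quad z_2=-sw-\alpha e,\quad z_1=z_3=sw.
\end{align*}
Then $x_{n+1}=x_n+\lambda(z_n-x_n)$. The vectors
$a_n=(x_n-z_n)/\gamma_n-\nabla g(x_n)$ are
\begin{align*}
a_0&=3(1+s)w-3s\eta e-\tfrac{\rho}{2}(1+r\eta)(1,1),&
a_1&=-2(1+s)w+2\eta e+\tfrac{\rho}{2}(1-\eta)(1,1),\\
a_2&=(1+s)w+s\eta e-\tfrac{\rho}{2}(1-r\eta)(1,1),&
a_3&=-2(1+s)w-2\eta e+\tfrac{\rho}{2}(1+\eta)(1,1).
\end{align*}
Set $\mu=(4-3s-r\rho/2)\eta$ and $\nu=(2-\rho/2)\eta$. Since
$(1+s)\scal{w}{e}=\rho/4$, $\scal{w}{(1,1)}=1$, and $\|w\|\leq 1$,
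\begin{align*}
&\scal{a_0}{e}=\mu,\quad\scal{a_2}{e}\leq-\mu,\quad
\scal{a_1}{e}=-\scal{a_3}{e}=\nu,\\
&\scal{a_n}{w}\leq 3(1+s)\;\text{ for $n$ even},\quad
\scal{a_n}{w}\geq-2(1+s)\;\text{ for $n$ odd}.
\end{align*}
Set $\varphi_1=\varphi_3=0$ and
$\varphi_0=\varphi_2=\alpha\nu+4s(1+s)$. We claim that
\begin{equation}
\label{e:interp}
(\forall(n,j)\in\{0,1,2,3\}^2)\quad
\varphi_n+\scal{a_n}{z_j-z_n}\leq\varphi_j.
\end{equation}
If $n$ is odd, or if $n$ and $j$ are both even, this is immediate from
the bounds above. If $n$ is even and $j$ is odd, the left-hand side is
at most
\[
10s(1+s)-\alpha(\mu-\nu)\leq 10s(1+s)-r(2-3s)\eta^2
\leq\frac{\rho^2}{150}-\frac{\rho^2}{130}<0.
\]
Now let $C$ be the convex hull of $\{z_0,z_1,z_2\}$ and set
$f=\iota_C+\max_{0\leq n\leq 3}(\varphi_n+\scal{a_n}{\cdot-z_n})$.
Then $S\neq\varnothing$ by compactness, and \eqref{e:interp} gives
$a_n\in\partial f(z_n)$. By \eqref{e:sub}, $(x_n)_{n\in\NN}$ is an
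orbit.
\end{proof}

\begin{remark}
Proposition~\ref{p:var} shows that the range $\left]0,2\right[$
obtained in \cite{Cond23} for quadratic $g$ does not extend to
iteration-dependent step sizes.
\end{remark}

For constant parameters, we look for orbits generated by an isometry,
an idea used for the heavy-ball method in \cite{Gouj23}.

\begin{lemma}
\label{l:orb}
Suppose that $\HH$ is finite-dimensional, let $U\colon\HH\to\HH$ be a
linear isometry, let $\rho>0$, and let $\lambda>0$. Let $x$, $y$, $z$
be points in $\HH$, set $b=\rho(x-y)$ and $a=x-b-z$, and suppose that
$Ux=x+\lambda(z-x)\neq x$ and
\begin{equation}
\label{e:orb}
(\forall k\in\ZZ)\quad\scal{b}{U^ky-y}\leq 0\quad\text{and}\quad
\scal{a}{U^kz-z}\leq 0.
\end{equation}
Let $C$ and $D$ be the closed convex hulls of $\{U^kz\}_{k\in\ZZ}$ and
$\{U^ky\}_{k\in\ZZ}$, respectively. Then $f=\iota_C$ and
$g=d_D^2/(2\beta)$ satisfy the assumptions of Definition~\ref{d:1},
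and the orbit of $x$ with $\gamma_n\equiv\rho\beta$ and
$\lambda_n\equiv\lambda$ is $(U^nx)_{n\in\NN}$, which does not
converge.
\end{lemma}
\begin{proof}
The set $C$ is compact and $\nabla g=(\Id-P_D)/\beta$ is
$1/\beta$-Lipschitz. By \eqref{e:orb}, $P_Dx=y$ and $P_C(x-b)=z$.
Hence one iteration maps $x$ to $Ux$. Since $U$ commutes with $P_C$
and $P_D$, we obtain $x_n=U^nx$ and $\|x_{n+1}-x_n\|=\|Ux-x\|>0$.
\end{proof}

The next example couples a slow rotation, through an angle of order
$\rho^2$, with two oscillating components.

\begin{proposition}
\label{p:cst}
Let $\rho\in\left]0,1\right]$, let $\lambda\in[2-\rho^3/800,2]$, and
suppose that $\gamma_n\equiv\rho\beta$ and $\lambda_n\equiv\lambda$.
Then there is an instance of Definition~\ref{d:1} in $\RR^5$ which has
a nonconvergent orbit.
\end{proposition}
\begin{proof}
Identify $\RR^5$ with $\CC\times\CC\times\RR$, denote the
coordinatewise product by $\odot$, and set
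\[
t=\frac{\rho^2}{64},\quad
s=\frac{2-\lambda}{\lambda}\leq\frac{\rho t}{24},\quad
\zeta=\frac{1+\ii t}{1-\ii t},\quad
R=\sqrt{\frac{\rho(1-t^2)}{4t}+1-\frac{5\rho}{8}}\geq 4.
\]
Let $U\colon p\mapsto(\zeta,-\zeta,-1)\odot p$. Given $v$ and $p$ in
$\RR^5$, write $\overline v\odot p=(\pi_1,\pi_2,\pi_3)$. Then
$\scal{v}{U^kp-p}$ is the real part of $(\zeta^k-1)(\pi_1+\pi_2)$ if
$k$ is even, and of $\zeta^k(\pi_1-\pi_2)-\pi_1-\pi_2-2\pi_3$ if $k$
is odd. It is therefore at most $0$ for every $k\in\ZZ$ provided that
\begin{equation}
\label{e:pi}
\pi_1+\pi_2\in\left[0,+\infty\right[\quad\text{and}\quad
|\pi_1-\pi_2|\leq\pi_1+\pi_2+2\pi_3.
\end{equation}
Now set
\begin{align*}
&x=\Big((1-\ii t)R,\,1-\ii t,\,\frac{2}{\sqrt3}\Big),\qquad
z=\Big((1+\ii st)R,\,-s-\ii t,\,-\frac{2s}{\sqrt3}\Big),\\
&b=\rho\Big(-\frac{1+2\ii}{8R^2},\,\frac{2+\ii}{4},\,\frac12\Big)
\odot x,\qquad y=x-\frac{b}{\rho},\qquad a=x-b-z.
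\end{align*}
Since $\lambda(1+s)=2$, we have $Ux=x+\lambda(z-x)\neq x$. In view of
Lemma~\ref{l:orb}, it remains to check \eqref{e:pi} for
$\overline b\odot y$ and for $\overline a\odot z$.

The coordinates of $\overline b\odot y$ are
\[
\pi_1=\rho(1+t^2)\Big(-\frac18-\frac{5}{64R^2}+\frac{\ii}{4}\Big),
\quad\pi_2=\rho(1+t^2)\Big(\frac{3}{16}-\frac{\ii}{4}\Big),\quad
\pi_3=\frac{\rho}{3}.
\]
Hence $\pi_1+\pi_2\geq 0$ and
$|\pi_1|\leq|\pi_2|=5\rho(1+t^2)/16\leq\pi_3$, which gives
\eqref{e:pi}.

Next, set $\chi=1-\rho(2+t)/4$. The definition of $R$ yields
\[
\overline a=\Big(\frac{\rho(1+2t)/8+\ii t(\chi+sR^2)}{R},\;
\chi+s+\ii\,\frac{\rho(1-2t)}{4},\;
\frac{2}{\sqrt3}\Big(1+s-\frac{\rho}{2}\Big)\Big),
\]
and the coordinates of $\overline a\odot z$ satisfy
\begin{align*}
&\re\pi_1=\frac{\rho(1+2t)}{8}-st^2(\chi+sR^2),\qquad
\re\pi_2=\frac{\rho t(1-2t)}{4}-s(\chi+s),\\
&\im\pi_1=-\im\pi_2=t(\chi+s)+\frac{\rho s(1-2t)}{4},\qquad
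\pi_3=-\frac{4s}{3}\Big(1+s-\frac{\rho}{2}\Big).
\end{align*}
We have $0<\chi+s\leq 1-\rho/4$, $sR^2\leq 1$, and $s\leq t\leq 1/64$.
Consequently, $0\leq\im\pi_1\leq t$, $-4s/3\leq\pi_3\leq 0$, and the
numbers $\alpha_j=\re\pi_j+\pi_3$ satisfy
\[
\alpha_1\geq\frac{\rho}{8}+\frac{\rho t}{4}-\frac{7s}{3}
\geq\frac{\rho}{8}\quad\text{and}\quad
\alpha_2\geq\frac{31\rho t}{128}-\frac{7s}{3}\geq\frac{\rho t}{8}.
\]
Thus $\alpha_1\alpha_2\geq t^2\geq(\im\pi_1)^2$, and hence
$|\pi_1-\pi_2|^2=(\alpha_1-\alpha_2)^2+4(\im\pi_1)^2
\leq(\alpha_1+\alpha_2)^2$. Since
$\pi_1+\pi_2+2\pi_3=\alpha_1+\alpha_2>0$ and $\pi_3\leq 0$,
\eqref{e:pi} follows.
\end{proof}

We can now collect our estimates of the thresholds.

\begin{theorem}
\label{t:main}
Let $\rho\in\left]0,2\right[$. Then the following hold:
\begin{enumerate}
\item If $\rho\leq 1$, then
$2-\rho^2/2\leq\Lv(\rho)\leq 2-\rho^2/800$.
\item If $\rho\leq 1$, then
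$2-\rho^3/5\leq\Lc(\rho)\leq 2-\rho^3/800$.
\item If $\rho\geq 10/9$, then $\Lc(\rho)=2/\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Combine Theorem~\ref{t:var} and Proposition~\ref{p:var}.

(ii): Combine Theorem~\ref{t:cst} and Proposition~\ref{p:cst}.

(iii): Since $2/\rho\leq 9/5$, every
$\lambda\in\left]0,2/\rho\right[$ is $\rho$-admissible and
Theorem~\ref{t:cst} applies. On the other hand, for $f=0$,
$g=\|\cdot\|^2/(2\beta)$, and $\lambda=2/\rho$, \eqref{e:fb} reduces
to $x_{n+1}=-x_n$.
\end{proof}

\begin{remark}
\label{r:mono}
No such extension is possible for the monotone inclusions
$0\in Ax+Bx$ of \cite[Proposition~4.4]{Comb15}, in agreement with
\cite{Huan20}. Take $\HH=\CC$, $t>0$, and $q=\rho/2$, and let $A$ and
$B$ be the multiplications by $\ii t(1-q)$ and $\ii tq/(1+\ii t/2)$.
Then $A$ is maximally monotone and $B$ is $1/\rho$-cocoercive. With
step size $1$, one relaxed iteration multiplies $|x_n|^2$ by
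$1+\lambda(\lambda-2+q)t^2+O(t^3)$, which exceeds $1$ if
$\lambda>2-\rho/2$ and $t$ is small. The gap is therefore of order
$\rho$ for monotone inclusions, of order $\rho^2$ for minimization
with variable parameters, and of order $\rho^3$ for minimization with
constant parameters.
\end{remark}

\begin{remark}
The constants in \eqref{e:main} have not been optimized, and we do not
know the exact value of $\Lc(\rho)$ for $\rho<10/9$. If the step size
is fixed and only the relaxation parameters vary, the threshold lies
between $\Lv(\rho)$ and $\Lc(\rho)$; we have not determined the order
of the gap in that case.
\end{remark}

\section{Application to alternating projections}
\label{sec:5}

The composition of two firmly nonexpansive operators is
$2/3$-averaged \cite[Proposition~2.4]{Comb15}, which permits
relaxation parameters below $3/2$. For proximity operators, and in
particular for projectors, the threshold lies between
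$13/7\approx 1.857$ and $39/20=1.95$.

\begin{corollary}
\label{c:ap}
The following hold:
\begin{enumerate}
\item Let $f_1$ and $f_2$ be proper lower semicontinuous convex
functions on $\HH$, set $T=\prox_{f_1}\circ\prox_{f_2}$, and suppose
that the set $\Fix T$ of its fixed points is nonempty. Let
$\lambda\in\left]0,13/7\right]$, let $x_0\in\HH$, and set
$(\forall n\in\NN)$ $x_{n+1}=x_n+\lambda(Tx_n-x_n)$. Then
$(x_n)_{n\in\NN}$ converges weakly to a point in $\Fix T$.
\item There exist intersecting polytopes $C$ and $D$ in $\RR^6$ such
that $\Id+(39/20)(P_CP_D-\Id)$ has an orbit of period $6$.
\item $13/7\leq\Lc(1)\leq 39/20$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Let $g$ be the Moreau envelope of $f_2$ of index $1$ and set
$f=f_1$. Then $\nabla g=\Id-\prox_{f_2}$ is $1$-Lipschitz,
$T=\prox_f\circ(\Id-\nabla g)$, and $S=\Fix T$. Now apply
Theorem~\ref{t:cst} with $\rho=\beta=1$.

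(ii): Let $U\colon(\xi_1,\ldots,\xi_6)\mapsto
(\xi_6,\xi_1,\ldots,\xi_5)$ and set
\[
x=(234,0,78,0,78,0),\quad y=(158,124,62,61,62,40),\quad
z=(114,120,38,40,38,40).
\]
Then $Ux=x+(39/20)(z-x)$ and we have the following values:
\[
\begin{array}{c|rrrrrr}
k&0&1&2&3&4&5\\\hline
\scal{x-y}{U^ky}&-6705&-19854&-6732&-12546&-6732&-6750\\
\scal{y-z}{U^kz}&8160&6854&8000&8146&6320&8150
\end{array}
\]
Both rows are largest at $k=0$. Hence Lemma~\ref{l:orb} applies with
$\rho=\beta=1$ and yields the orbit $(U^nx)_{n\in\NN}$. The sets $C$
and $D$ lie in hyperplanes orthogonal to $(1,\ldots,1)$, and their
barycenters are multiples of this vector. Translating $D$ along it
leaves $P_CP_D$ unchanged, and we can thus make the barycenters
coincide.

(iii): This follows from Theorem~\ref{t:cst} and the proof of (ii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Livre}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
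Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{Bric26}
L. Brice\~no-Arias, F. Rold\'an, and A. Taylor, Douglas--Rachford
algorithm with relaxed resolvents, arXiv:2611.21377, 2026.

\bibitem{Comb15}
P. L. Combettes and I. Yamada, Compositions and convex combinations of
averaged nonexpansive operators, \emph{J. Math. Anal. Appl.},
vol. 425, pp. 55--70, 2015.

\bibitem{Cond13}
L. Condat, A primal-dual splitting method for convex optimization
involving Lipschitzian, proximable and linear composite terms,
\emph{J. Optim. Theory Appl.}, vol. 158, pp. 460--479, 2013.

\bibitem{Cond23}
L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, Proximal
splitting algorithms for convex optimization: A tour of recent
advances, with new twists, \emph{SIAM Rev.}, vol. 65, pp. 375--435,
2023.

\bibitem{Davi19}
D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of
weakly convex functions, \emph{SIAM J. Optim.}, vol. 29,
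pp. 207--239, 2019.

\bibitem{Gise21}
P. Giselsson and W. M. Moursi, On compositions of special cases of
Lipschitz continuous operators, \emph{Fixed Point Theory Algorithms
Sci. Eng.}, vol. 2021, art. 25, 2021.

\bibitem{Gouj23}
B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations
of the heavy-ball method, arXiv:2307.11291, 2023.

\bibitem{Huan20}
X. Huang, E. K. Ryu, and W. Yin, Tight coefficients of averaged
operators via scaled relative graph, \emph{J. Math. Anal. Appl.},
vol. 490, art. 124211, 2020.

\bibitem{Less16}
L. Lessard, B. Recht, and A. Packard, Analysis and design of
optimization algorithms via integral quadratic constraints,
\emph{SIAM J. Optim.}, vol. 26, pp. 57--95, 2016.

\bibitem{Megr97}
A. Megretski and A. Rantzer, System analysis via integral quadratic
constraints, \emph{IEEE Trans. Automat. Control}, vol. 42,
pp. 819--830, 1997.

\bibitem{Ogur02}
N. Ogura and I. Yamada, Non-strictly convex minimization over the
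fixed point set of an asymptotically shrinking nonexpansive mapping,
\emph{Numer. Funct. Anal. Optim.}, vol. 23, pp. 113--137, 2002.

\bibitem{Salz17}
S. Salzo, The variable metric forward-backward splitting algorithm
under mild differentiability assumptions, \emph{SIAM J. Optim.},
vol. 27, pp. 2153--2181, 2017.

\bibitem{Tayl17}
A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.}, vol. 161, pp. 307--345, 2017.

\bibitem{Will68}
J. C. Willems and R. W. Brockett, Some new rearrangement inequalities
having application in stability analysis, \emph{IEEE Trans. Automat.
Control}, vol. 13, pp. 539--549, 1968.

\bibitem{Zame68}
G. Zames and P. L. Falb, Stability conditions for systems with
monotone and slope-restricted nonlinearities, \emph{SIAM J. Control},
vol. 6, pp. 89--108, 1968.

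\end{thebibliography}
\end{document}
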